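# How Many Votes Does the Adaptive Random Partition Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage best-scored random forest distributes its data over $m$ cells by a vote: before each cut, $t$ training points are drawn, and the cell containing most of them is split. We determine how well this balances the cells. Let $L$ be the sample size of the fullest cell divided by the average. We find the order of $L$ for every $t$, and its exact asymptotics outside the windows $t\asymp m^{1-1/k}$, $k\ge2$. Any $t=o(\sqrt{m/\log m})$ gives $L\sim\log m$, as a single vote does. For $t=m^\gamma$ with $1-\frac1k<\gamma<1-\frac1{k+1}$, one has $L\sim\frac{\Gamma(1/k)}{\Gamma(2/k)}(\log m)^{1/k}$. For $t=m^{1-\beta/\log\log m}$, one has $L\to2e^\beta$. These limits depend on neither the dimension nor the design density, provided the density is continuous and positive. Matching lower bounds hold for every rule that selects a cell symmetrically from the current vote counts.

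## 1. Introduction

Many methods for large-scale regression divide the feature space into cells and train one predictor per cell in parallel. Such a computation ends only when its fullest cell has been processed, so its speed depends on how evenly the data are divided.

Hang, Chen and Suykens (2019) address this with the *adaptive random partition*, the first stage of their two-stage best-scored random forest. Its cuts are purely random, but the cell to be cut is elected by $t$ sampled training points. They argue that the vote evens out the sample sizes. Their theorems take the partition as given, however, and do not involve $t$. This leaves a basic question: how many votes are needed to obtain balanced cells?

Two extremes are classical for the uniform distribution on an interval. With one vote the cells are uniform spacings, and the largest is about $\log m$ times the average (Lévy, 1939). With infinitely many votes the longest interval is always cut. This is Kakutani's process, for which the ratio tends to $2$ (Lootgieter, 1977; Pyke, 1980). In this paper we describe the passage from one extreme to the other.

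*(i)* We give one formula for the order of the largest cell, valid for all $t$. Bounded imbalance turns out to require $m^{1-O(1/\log\log m)}$ votes per cut. On the other hand, Kakutani's constant $2$ is already reached with $t=o(m)$, when almost all cells receive no vote in the final elections.

*(ii)* For polynomially many votes, the imbalance descends a staircase with steps at $m^{1/2},m^{2/3},m^{3/4},\dots$. Between the steps we find its exact constant and the limiting distribution of the cell sizes.

*(iii)* No other symmetric use of the current votes does better. This holds up to a constant factor for all $t$, and with the exact constant wherever we determine it.

Section 2 defines the model and Section 3 states the results. Section 4 presents the estimates on which they rest. All proofs are in Section 5, and Section 6 concludes.

## 2. Establishment of the Model

### 2.1 Notations

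Let $X_1,\dots,X_n$ be independent with law $\mathrm P_X$ on $[0,1]^d$, and let $\mathrm D$ be their empirical measure. A set $A$ has volume $|A|$, *mass* $p_A:=\mathrm D(A)$ and *load* $x_A:=mp_A$. In a partition into $m$ cells the average load is $1$.

Limits are taken as $m\to\infty$, with $t=t_m\ge1$ and $n=n_m\ge m$. We write "whp" for "with probability tending to one", and use $o_P$ and $O_P$ in their usual sense. The variable $G_r$ has the Gamma distribution with shape $r$ and scale $1$.

### 2.2 Adaptive Random Partition and Voting Rules

Start from the single cell $[0,1]^d$ and repeat the following until there are $m$ cells.

1. Draw $t$ training points uniformly with replacement. Let $\nu_v$ be the number that fall in the cell $v$.
2. Select a cell on the basis of the counts $(\nu_v)$.
3. Cut it along a uniformly chosen coordinate, at a uniform position.

A *voting rule* is any way of performing step 2, possibly randomized, that depends only on the current counts and is equivariant under permutations of the cells. It may vary with $m$, $t$ and the current number of cells.

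The adaptive random partition uses the *plurality rule*, which selects a cell with the largest count. We break ties uniformly. This convention and sampling with replacement settle two details left open in the original description.

Our object of study is the largest load of a final cell, denoted by $L$.

### 2.3 The Tree of Cuts and Its Clocks

Generate in advance a cut of the cube, a cut of each piece, and so on. This gives an infinite binary tree of rectangles, called *nodes*, which is independent of the data. A voting rule only decides which $m-1$ nodes are actually cut. We write $w\preceq v$ if $w$ is $v$ or an ancestor of $v$.

Attach independent standard exponential variables $E_v$ to the nodes. At time $s$, let $h_s(v)$ be the probability that the rule selects the cell $v$ from the current partition. The *exposure* of $v$ is the integral of $h_s(v)$ over the time for which $v$ has been a cell. Cut $v$ when its exposure reaches $E_v$.

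This is the usual construction of a Markov chain with rates $h_s(v)$. The rates sum to one, so the holding times are independent standard exponentials and the jump chain is the algorithm above. We stop at the time $\tau$ of the $(m-1)$-th cut. Thus $\tau/m\to1$ in probability.

## 3. Main Results and Statements

### 3.1 Fundamental Assumption

The following is in force throughout.

**Assumption 1.** *The law $\mathrm P_X$ has a continuous, strictly positive density on $[0,1]^d$, and $m\log n/n\to0$.*

### 3.2 The Largest Load for Any Number of Votes

Define
$$
\lambda_j:=\binom tj m^{1-j},\qquad 
\ell:=\min_{1\le j\le t}\ (\log m)^{1/j}\max\{2,\lambda_j^{-1/j}\}. \tag{1}
$$
For $m$ cells of equal mass, $\lambda_j$ is the expected number of sets of $j$ votes that agree. For $m\ge3$ we have $2<\ell\le2\log m$.

**Theorem 2.** *Let $t=t_m$ be arbitrary.*

*(a) Every voting rule has $L\ge\ell/10$ whp. The plurality rule has $L\le7\ell$ whp.*

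*(b) Suppose that $\liminf\log t/\log m\ge1$. Then every voting rule has $L\ge(1-o_P(1))\ell$, and the plurality rule has $L/\ell\to1$ in probability.*

### 3.3 Exact Constants for Polynomially Many Votes

Put $\alpha_k:=\Gamma(1/k)/\Gamma(2/k)$. Thus $\alpha_1=1$, $\alpha_2=\sqrt\pi$ and $\alpha_k\to2$.

**Theorem 3.** *Fix an integer $k\ge1$. Suppose that $\lambda_{k+1}\to0$ and, if $k\ge2$, that $\lambda_k\to\infty$. Let $\ell_k$ be the positive root of*
$$
(x/\alpha_k)^k+\lambda_{k+1}x^{k+1}=\log m. \tag{2}
$$
*Every voting rule has $L\ge(1-o_P(1))\ell_k$. The plurality rule has $L/\ell_k\to1$ in probability, and the empirical distribution of its $m$ final loads converges weakly, in probability, to the law with density*
$$
\frac{\exp(-(x/\alpha_k)^k)}{\alpha_k\Gamma(1+1/k)},\qquad x>0. \tag{3}
$$

**Corollary 4.** *For the adaptive random partition, the following limits hold in probability.*

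*(a) If $t^2\log m/m\to b\in[0,\infty]$, then $L/\log m\to2/(1+\sqrt{1+2b})$.*

*(b) If $t=\lfloor m^\gamma\rfloor$ with $1-\frac1k<\gamma<1-\frac1{k+1}$, then $L/(\log m)^{1/k}\to\alpha_k$.*

*(c) If $\beta_m:=\max\{\log(m/t),0\}\log\log m/\log m\to\beta\in[0,\infty]$, then $L\to2e^\beta$. In particular, $L$ is bounded in probability if and only if $\beta_m$ is bounded.*

### 3.4 Comments and Discussions

Along a suitable subsequence, any $t_m$ falls under Theorem 2(b), falls under Theorem 3, or has $\lambda_k\to\lambda\in(0,\infty)$ for some $k\ge2$. In the last case we obtain the order $(\log m)^{1/k}$ but not the constant.

The staircase comes from the birthday problem. Under the hypotheses of Theorem 3 the winner typically has exactly $k$ votes, so typical cells are selected in proportion to the $k$-th power of their mass. Splitting at a *prescribed* power-law rate is well understood. Brennan and Durrett (1987) obtained the profile (3) for that model, and Dyszewski, Johnston, Palau and Prochno (2024) determined its largest fragment. In our model the rates depend on the whole partition and are not power laws. The second term of (2), for example, can determine $L$ while leaving the profile unchanged. In Theorem 2(b) the effective exponent diverges.

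Maillard and Paquette (2016) study a different route to Kakutani's process, in which $t$ points are sampled and the *longest* interval hit is cut. That rule measures the intervals, and it changes the limiting profile already at $t=2$. By Theorem 3, voting leaves the profile unchanged for all $t=o(\sqrt m)$. For fine results on Kakutani's process itself, see Daly and Wade (2025).

Single plurality votes have been studied in distributed consensus. The square-root barrier appears in Becchetti et al. (2013). D'Archivio, Giakkoupis, Giroire and Natale (2026a,b) prove one-step comparisons, including an optimality property of plurality among equivariant rules. The count-exchange argument in Lemma 8 appears in their work, and we claim no novelty for Lemma 8(a). Our lower bounds concern the outcome of all $m-1$ dependent elections. We also use the standard tagged-fragment method (Bertoin, 2006).

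The cost of voting comes from discarding the votes. Suppose one keeps a single subsample of size $n'\ge m$, with $m\log n'/n'\to0$, and always cuts its most populated cell. Then (4) and Lemma 5(a) below, applied to the subsample, give $L\to2$. Thus slightly more than $m\log m$ stored points achieve what requires $m^{2-o(1)}$ fresh votes in total.

## 4. Load Analysis

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). They imply that, with probability at least $1-2/n$, all axis-parallel rectangles satisfy
$$
|\mathrm D(A)-\mathrm P_X(A)|^2\le C_d\max\{\mathrm D(A),\mathrm P_X(A)\}\frac{\log n}n .
$$
From now on we condition on data with this property. There is then a constant $c>0$, depending only on $\mathrm P_X$, such that for every fixed $a>0$ and large $m$,
$$
x_A=(1+o(1))\,m\mathrm P_X(A),\qquad cm|A|\le x_A\le m|A|/c, \tag{4}
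$$
uniformly over rectangles with $\max\{x_A,m\mathrm P_X(A)\}\ge a$.

Put $H:=(\log m)^2$. A node is *heavy* if its load exceeds $H$, and *light* otherwise.

### 4.1 Bounding the Tree of Cuts

For a fixed integer $k\ge1$ and a node of positive load, let
$$
S_v:=\sum_{w\preceq v}E_wx_w^{-k},\qquad S_v^-:=S_v-E_vx_v^{-k}.
$$
Also let
$$
\Phi(a,\theta):=\int_a^\infty2x^{-2}\,\mathbb P(G_{1+2/k}\le\theta x^k)\,dx .
$$
By Fubini's theorem, $\Phi(0,\theta)=2\mathbb E(\theta/G_{1+2/k})^{1/k}=\alpha_k\theta^{1/k}$.

**Lemma 5.** *Fix $a>0$.*

*(a) Let $x=x_m$ satisfy $a\le x=O(\log m)$. Uniformly over all unions $U$ of heavy nodes, including the whole cube,*
$$
\frac xm\,\#\{v\subset U:x_v>x\}=2\mathrm D(U)+o_P(1).
$$

*(b) For $y\in(0,2)$ and $\delta>0$ there is $\rho\in(0,1/4]$ such that the following has probability at least $1-\delta$ for large $m$. In every partition obtained by fewer than $m$ cuts, the cells of load greater than $y$ have total mass at least $3\rho$.*

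*(c) Uniformly in $\theta\ge0$,*
$$
m^{-1}\#\{v:x_v>a,\ S_v\le\theta\}=\Phi(a,\theta)+o_P(1).
$$
*The same holds with $S_v^-$ and $G_{2/k}$ in place of $S_v$ and $G_{1+2/k}$. Moreover, for fixed $K\ge a$ and large $m$,*
$$
\mathbb E\sum_{v:\,x_v>a}\ \sum_{w\preceq v:\,x_w>K}(1+E_w)x_w^{-k}\le\frac{Cm}{aK^k}, \tag{5}
$$
*where $C$ depends only on $k$ and $\mathrm P_X$.*

**Lemma 6.** *There is a constant $C$ such that, for fixed $a,\varepsilon>0$, whp every node with $x_v>a$ satisfies*
$$
\sum_{w\preceq v}(1+E_w)\le C\log m,\qquad \sum_{w\preceq v,\ w\text{ light}}E_w\le(1+\varepsilon)\log m .
$$

### 4.2 Bounding the Selection Probabilities

Fix a partition with $I\le m$ cells and consider one election. We use the following notation:

- $h(v)$ is the probability that $v$ is selected;
- $\pi_j$ is the probability that the selected cell has exactly $j$ votes;
- $\sigma(y)$ is the probability that the selected cell has load at most $y$;
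- $W:=\max_v\nu_v$.

The first lemma shows that, for every rule, $h(v)$ is close to a polynomial in the load with coefficients common to all cells.

**Lemma 7.** *Let $t\le m/(\log m)^3$, let $m$ be large, and suppose the light cells have total mass at least $3/4$. For every voting rule there are numbers $0\le g_j(v)\le g_j\le1$ and $0\le h^0(v)\le2/I$ such that*
$$
mh(v)=mh^0(v)+\sum_{j\ge1}\lambda_jg_j(v)x_v^j,\qquad \sum_v\big(g_j-g_j(v)\big)\le tg_j. \tag{6}
$$
*In the first sum, the terms of index greater than $j$ add up to at most $\lambda_{j+1}x_v^{j+1}$. If $y,\rho>0$ are fixed and the light cells of load greater than $y$ have mass at least $2\rho$, then*
$$
\lambda_jg_j\le\frac{\pi_j}{\rho y^{j-1}}. \tag{7}
$$
*One may always take $y=\rho=1/4$, so that $\lambda_jg_j\le4^j\pi_j$.*

**Lemma 8.** *The plurality rule has the following properties.*

*(a) Among cells of positive mass, $h(v)/p_v$ is nondecreasing in $p_v$. Hence $\sigma(y)\le y$, and $h(v)\ge\sigma(y)p_v$ whenever $x_v\ge y$.*

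*(b) If $x_v\ge y>0$, and $j\ge1$ and $r\ge0$ are integers with $r+j\le t$, then*
$$
\sigma(y)\le h(v)\left[m\Big(\frac y{x_v}\Big)^j+\frac{\binom{r+j}j}{\binom{t-r}jp_v^j}\right]+\frac{tp_v}{r+1}. \tag{8}
$$

*(c) If $k\ge2$ is fixed and $\lambda_k\to\infty$, then $\mathbb P(W<k)\to0$ uniformly over partitions.*

*(d) In Lemma 7, $h^0=0$ and $g_j\ge\mathbb P(W<j)$. If no cell is heavy, then also $g_j(v)\ge(1-4/\log m)g_j$.*

### 4.3 Bounding the Largest Load

For $\eta\in[0,1/4]$, let $T_\eta$ be the first time at which the heavy cells have total mass at most $\eta$. Set $T_\eta=\infty$ if this has not happened by time $\tau$. The heavy mass never increases, so the mass condition of Lemma 7 holds from time $T_\eta$ onwards.

**Proposition 9.** *Fix $\eta\in(0,1/4]$, $\varepsilon\in(0,1)$ and $a>0$, and let $a\le x=O(\log m)$. For every voting rule, whp one of the following holds:*

- *$L>H$;*
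- *$T_\eta\le\tau$, and some node $v$ that has not appeared by time $T_\eta$ has $x/(1+\varepsilon)<x_v\le x$ and $E_v>(1-\varepsilon)\log m$.*

**Proposition 10.** *Consider the plurality rule, and fix $y,\varepsilon>0$.*

*(a) $\int_0^\tau(1-\sigma_s(y))\,ds\le(2/y+o_P(1))m$.*

*(b) $T_0=O_P(m/\log m)$.*

*(c) Whp the following implication holds for all $x\ge1$. Suppose that, at each time $s\in[T_0,\tau)$, all cells of load greater than $x$ have $h_s(v)\ge q_s$. If $\int_{T_0}^\tau q_s\,ds>(1+\varepsilon)\log m$, then $L\le x$.*

## 5. Proof

We need two known facts about the volumes in the tree.

First, let $\xi$ be an independent uniform point of the cube. Given the current node containing it, $\xi$ is uniform in that node. The successive volume ratios along its lineage are therefore independent with density $2u$ on $(0,1)$. Hence the volumes of the non-root nodes containing $\xi$ form a Poisson process of intensity $2\,du/u$ on $(0,1)$.

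Since $\sum_vF(v)=\int\sum_{v\ni\xi}F(v)|v|^{-1}d\xi$, Mecke's formula gives the *many-to-one formula*: non-root nodes have mean volume density $2u^{-2}du$, and the strict non-root ancestors of a node of volume $u$ form the same Poisson process restricted to $(u,1)$.

Second, the number $N(u)$ of nodes of volume greater than $u$ satisfies
$$
\mathbb EN(u)=2/u-1\quad(0<u<1),\qquad \operatorname{Var}N(u)=O(1/u). \tag{9}
$$
This is due to Lootgieter (1977) and van Zwet (1978); see Daly and Wade (2025, Proposition 2.1). Their result concerns intervals, but the law of the volumes does not depend on $d$.

**Proof of Lemma 5.** Let $z:=(\log m)^{3/2}/m$, and let $\mathcal R$ be the partition into maximal nodes of volume at most $z$. By (9), only $o_P(m/\log m)$ nodes lie strictly above $\mathcal R$, so they can be left out of all counts. Given $\mathcal R$, the subtrees of its members are independent rescaled copies of the whole tree.

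Let $R(\xi)\in\mathcal R$ contain $\xi$. Then $\log(z/|R(\xi)|)$ is exponential with rate $2$. Also $\operatorname{diam}R(\xi)\to0$ almost surely, since every side length tends to zero along the lineage of $\xi$. Call $R\in\mathcal R$ *good* if $|R|\ge(\log m)^{5/4}/m$ and $\operatorname{diam}R\le\delta_m$. If $\delta_m\to0$ slowly enough, the other members have expected total volume $o(1)$.

By (4) and (9), the subtree of $R$ has on average at most $2m|R|/(cx)$ nodes of load greater than $x$. The members that are not good therefore contribute $o_P(m/x)$ such nodes.

For $v$ in the subtree of a good $R$, put $\tilde x_v:=m\mathrm P_X(R)|v|/|R|$. By (4) and uniform continuity of the density, $x_v=(1+o(1))\tilde x_v$ uniformly whenever either quantity exceeds $a/2$.

(a) For good $R$ we have $m|R|/x\to\infty$. Thus (9) gives, uniformly,
$$
\mathbb E\Big[\,\Big|\frac xm\#\{v\succeq R:x_v>x\}-2\mathrm P_X(R)\Big|\ \Big|\ \mathcal R\Big]=o(\mathrm P_X(R)).
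$$
The sum of these absolute errors over all of $\mathcal R$ is therefore $o_P(1)$. Heavy nodes have volume greater than $z$, so $U$ is a union of members of $\mathcal R$. Finally, $\mathrm D(U)=(1+o(1))\mathrm P_X(U)$ by (4).

(b) Let $Z(\xi):=\sum_{v\ni\xi,\ |v|>cy/m}(m|v|)^{-1}$. Campbell's formula gives $\mathbb E\int Z^2=O(1)$. Let $V$ be the union of the cells of load greater than $y$. By (a), whp any partition with fewer than $m$ cuts leaves uncut at least $(1/y-1/2)m$ nodes of load greater than $y$. All of them lie in $V$, so
$$
\frac1y-\frac12\le\int_VZ\le|V|^{1/2}\Big(\int Z^2\Big)^{1/2}.
$$
Markov's inequality and $\mathrm D(V)\ge c|V|$ finish the proof.

(c) For (5), apply the many-to-one formula to the nodes of volume greater than $ca/m$, whose expected number is at most $2m/(ca)$. The terms with $w=v$ or $w$ the root contribute at most $4K^{-k}$ on average. The other ancestors contribute at most $\int_{cK/m}^1 4(cmu)^{-k}du/u\le CK^{-k}$.

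For $v$ below a good $R$, let $\tilde S_v:=\sum_{R\preceq w\preceq v}E_w\tilde x_w^{-k}$. The strict ancestors of $R$ have loads tending to infinity. By (5), their contribution to $S_v$ exceeds a fixed positive number for only $o_P(m)$ nodes of load greater than $a$. As $\Phi$ is continuous, it suffices to count the nodes with $\tilde x_v>a$ and $\tilde S_v\le\theta$.

Given $\mathcal R$, the counts in different good $R$ are independent, with second moments $O(m^2|R|^2)$ by (9). Their sum divided by $m$ thus has variance $O(z)$.

For the mean, put $X:=m\mathrm P_X(R)$, which tends to infinity uniformly. The values $\tilde x_v$ strictly below $R$ have mean density $2Xx^{-2}dx$ on $(0,X)$. At such a node, $x^k\tilde S_v$ is $E_v$ plus an independent sum over its strict ancestors. The Laplace transform of that sum at $q$ tends to
$$
\exp\Big(-2\int_1^\infty\frac q{q+u^k}\frac{du}u\Big)=(1+q)^{-2/k}.
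$$
So the sum tends in law to $G_{2/k}$, and $x^k\tilde S_v$ tends to $G_{1+2/k}$. Dominated convergence gives both limits for fixed $\theta$. Uniformity follows from monotonicity and continuity in $\theta$, together with (a) at $\theta=\infty$. ∎

**Proof of Lemma 6.** Let $Y_w\ge0$ be i.i.d. marks with $M:=\mathbb Ee^{Y_w}<\infty$. For $0<u_0<u_1\le1$, the many-to-one formula gives
$$
\mathbb E\sum_{u_0<|v|<u_1}\exp\Big(\sum_{w\preceq v,\ |w|<u_1}Y_w\Big)
=\int_{u_0}^{u_1}\frac{2M}{u^2}\Big(\frac{u_1}u\Big)^{2(M-1)}du
\le\frac{2M}{u_0}\Big(\frac{u_1}{u_0}\Big)^{2M}.
$$
Take $u_0=ca/m$. With $u_1=1$ and $Y_w=(1+E_w)/2$, the bound is polynomial in $m$. Markov's inequality gives the first claim, the root adding only $O_P(1)$. With $u_1=2H/(cm)$ and $Y_w=E_w/(1+\varepsilon/2)$, the bound is $m^{1+o(1)}$. Markov's inequality and (4) give the second claim. ∎

**Proof of Lemma 7.** We have $I\ge3m/(4H)\ge2t$. Let $h^0(v)$ be the probability that $v$ is selected with no vote. At least $I/2$ cells have no vote, and the rule treats them equally, so $h^0(v)\le2/I$.

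For $1\le j\le t$, let $\nu'$ be the count vector of $t-j$ votes. Let $\varphi_j(\nu')$ be the probability that a given cell with $j$ votes is selected when the nonzero counts of the other cells are those of $\nu'$. Equivariance makes this well defined. Put
$$
g_j:=\mathbb E\varphi_j(\nu'),\qquad g_j(v):=\mathbb E\big[\varphi_j(\nu')\mathbf 1\{\nu'_v=0\}\big].
$$
For $j>t$, where $\lambda_j=0$, set both equal to $1$.

The cell $v$ is selected with exactly $j$ votes with probability $\binom tjp_v^jg_j(v)$. Since $\nu'$ has at most $t$ nonzero entries, both parts of (6) follow. The terms of index greater than $j$ sum to at most $m\mathbb P(\nu_v>j)\le\lambda_{j+1}x_v^{j+1}$.

The light cells with $\nu'_v>0$ have mass at most $tH/m\le\rho$. Therefore
$$
\pi_j=\binom tj\mathbb E\Big[\varphi_j(\nu')\sum_{v:\,\nu'_v=0}p_v^j\Big]\ge\binom tjg_j\,\rho\Big(\frac ym\Big)^{j-1},
$$
which is (7). Cells of load at most $1/4$ have total mass at most $1/4$, which justifies the choice $y=\rho=1/4$. ∎

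**Proof of Lemma 8.** (a) Let $q:=p_v/p_w\ge1$, and condition on the counts of all cells other than $v$ and $w$. For $i>i'$, the outcome $(\nu_v,\nu_w)=(i,i')$ is $q^{i-i'}\ge q$ times as likely as $(i',i)$. The chance that $v$ wins in the former equals the chance that $w$ wins in the latter.

It remains to treat a tie $(i,i)$ in which each of the two wins with probability $\omega>0$. Then $i\ge1$, $\omega\le1/2$, and $i+1$ votes win outright. Group the tie with $(i+1,i-1)$ and $(i-1,i+1)$, and put $b:=i/(i+1)\ge\omega$. The contributions of this group to $h(v)$ and $h(w)$ are proportional to $\omega+bq$ and $\omega+b/q$. Since
$$
\omega+bq-q(\omega+b/q)=(b-\omega)(q-1)\ge0,
$$
we obtain $h(v)\ge qh(w)$.

The ratio $h(v)/p_v$ has mass-weighted mean $1$. Hence $\sigma(y)$ is at most the mass of the cells of load at most $y$, which is at most $y$. Summing $h(w)\le p_wh(v)/p_v$ over those cells gives the last claim.

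(b) Exchange the counts of $v$ and a cell $w$ with $x_w\le y$. This shows that
$$
\mathbb P(w\text{ wins},\ \nu_w-\nu_v\ge j)\le(y/x_v)^jh(v).
$$
There are at most $m$ such cells. Also $\mathbb P(\nu_v>r)\le tp_v/(r+1)$.

In every remaining outcome counted by $\sigma(y)$, we have $\nu_v=i\le r$ and all other counts are below $i+j$. Removing $j$ votes from the other cells preserves the latter property, so
$$
\mathbb P(\text{all other counts}<i+j\mid\nu_v=i)\le\mathbb P(v\text{ wins}\mid\nu_v=i+j).
$$
Moreover,
$$
\frac{\mathbb P(\nu_v=i)}{\mathbb P(\nu_v=i+j)}=\frac{\binom{i+j}j(1-p_v)^j}{\binom{t-i}jp_v^j}\le\frac{\binom{r+j}j}{\binom{t-r}jp_v^j}.
$$
Summing over $i$ proves (8). The case $p_v=1$ is trivial.

(c) Let $Y$ count the sets of $k$ votes that agree, and let $M_j:=\sum_vp_v^j$. By convexity, $\mathbb EY=\binom tkM_k\ge\lambda_k$. Since $M_{2k-i}\le M_k^{2-i/k}$ for $1\le i\le k$,
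$$
\operatorname{Var}Y\le C_k\sum_{i=1}^kt^{2k-i}M_{2k-i}=O\big((\mathbb EY)^{2-1/k}\big).
$$
Chebyshev's inequality gives $\mathbb P(Y=0)\to0$.

(d) A cell without votes never wins, and
$$
\varphi_j(\nu')=\frac{\mathbf 1\{\max\nu'\le j\}}{1+\#\{w:\nu'_w=j\}}.
$$
This gives $g_j\ge\mathbb P(W<j)$. The last claim is trivial for $j\ge t$. Otherwise let $\nu''$ count $t-j-1$ votes. Adding a vote cannot increase $\varphi_j$, so a union bound gives
$$
g_j-g_j(v)\le tp_v\,\mathbb E\varphi_j(\nu'').
$$
If no cell is heavy, a further vote falls in a cell unoccupied by $\nu''$ with probability at least $1/2$. Such a vote reduces $\varphi_j$ by at most a factor $2$. Hence $\mathbb E\varphi_j(\nu'')\le4g_j$. Finally, $tp_v\le1/\log m$. ∎

**Proof of Proposition 9.** If $T_\eta=\infty$, then $L>H$. Otherwise the heavy cells at time $T_\eta$ have mass at least $\eta-2H/m$, because one cut creates at most two light cells.

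Apply Lemma 5(a) to their union at the levels $x/(1+\varepsilon)$ and $x$. Whp they contain at least $\varepsilon\eta m/x$ nodes with loads between these levels. These nodes are light, so they have not yet appeared. Given the tree and the process up to $T_\eta$, their clocks are independent standard exponentials. The probability that none exceeds $(1-\varepsilon)\log m$ is at most $\exp(-\varepsilon\eta m^\varepsilon/x)\to0$. ∎

**Proof of Proposition 10.** (a) The integral is the total exposure of the nodes of load greater than $y$. It is therefore at most $\sum_{x_v>y}E_v$. Apply Lemma 5(a) and the law of large numbers.

(b) The same bound, with (4) and (9), gives $\int_0^\tau(1-\sigma_s(H))\,ds=O_P(m/H)$. At any time $s_0<\min\{T_0,\tau\}$ there is a heavy cell $v$, and all its ancestors are heavy. Lemmas 8(a) and 6 give, whp,
$$
\frac Hm\int_0^{s_0}\sigma_s(H)\,ds\le\sum_{w\preceq v}E_w\le C\log m .
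$$
Together these estimates yield $\min\{T_0,\tau\}=O_P(m/\log m)$. Since $\tau/m\to1$, the claim follows.

(c) Suppose a final cell $v$ has load greater than $x$. At each time in $[T_0,\tau)$, the cell containing $v$ is light and has load greater than $x$. Hence $\int_{T_0}^\tau q_s\,ds\le\sum_{w\preceq v,\ w\text{ light}}E_w$, and Lemma 6 applies. ∎

**Proof of Theorem 2.** By passing to subsequences, we may treat two ranges of $t$ separately.

*The range $t>m/(\log m)^3$.* Take $j=\lfloor\sqrt{\log m}\rfloor$. Then $\lambda_j\ge m(t/(jm))^j\ge1$ for large $m$, so $\ell\to2$. By Lemma 5(a), whp more than $m$ nodes have load greater than $2-\varepsilon$. One of them is uncut, so every rule has $L>2-\varepsilon$.

For the plurality rule, fix $y>2$ and $\kappa>1$. Apply (8) to a light cell with $x_v>\kappa y$, taking $r=\lfloor tp_v\log m\rfloor$. Then $r+j\le t/2$ and
$$
\frac{\binom{r+j}j}{\binom{t-r}jp_v^j}\le\Big(\frac{2(r+j)}{tp_v}\Big)^j\le(\log m)^{4j}=m^{o(1)} .
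$$
Since $\kappa^{-j}+m^{-1+o(1)}\le(\log m)^{-2}$ for large $m$, we get
$$
mh_s(v)\ge(\sigma_s(y)-1/\log m)(\log m)^2.
$$
Proposition 10 gives $L\le\kappa y$ whp. Both parts of the theorem follow in this range.

*The range $t\le m/(\log m)^3$: upper bounds.* Let $j$ attain the minimum in (1). Then $\ell^j\ge2^j\log m$ and $\lambda_j\ell^j\ge\log m$. Fix $2<y<2\kappa$. For a light cell with $x_v>\kappa\ell$, inequality (8) with $r=0$ gives
$$
mh_s(v)\ge\frac{\sigma_s(y)-1/\log m}{(y/(2\kappa))^j+\kappa^{-j}}\,\log m .
$$
By Proposition 10, $L\le\kappa\ell$ whp as soon as
$$
\limsup\big[(y/(2\kappa))^j+\kappa^{-j}\big]<1-2/y. \tag{10}
$$
For $y=4$ and $\kappa=7$ the left side is at most $3/7$, which proves the upper bound in (a).

In case (b), $\lambda_i\to\infty$ for every fixed $i$, so eventually $\ell\le2(\log m)^{1/i}$. This forces $j\to\infty$, and (10) then holds for every $\kappa>1$.

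*The range $t\le m/(\log m)^3$: lower bounds.* Now let $j\ge1$ be the largest integer with $\ell\le2(\log m)^{1/j}$. Maximality of $j$ and (1) imply $\lambda_{j+1}\ell^{j+1}\le\log m$. In case (b) we again have $j\to\infty$.

For (a), take $y=\rho=1/4$ and $\kappa=9$. For (b), take any $\kappa>1$ and $y\in(2/\kappa,2)$, and work on the event of Lemma 5(b) with its $\rho$. In both cases put $\eta=\rho$. From time $T_\eta$ onwards, the light cells of load greater than $y$ have mass at least $2\rho$.

Apply Proposition 9 with $x=\ell/\kappa$. If $L>H$ there is nothing to prove, so consider the node $v$ that it provides. Since $\sum_i\pi_i\le1$, Lemma 7 shows that while $v$ is a cell,
$$
\begin{aligned}
m\big(h_s(v)-h_s^0(v)\big)&\le\frac y\rho\big(1+(x/y)^j\big)+\lambda_{j+1}x^{j+1}\\
&\le\frac y\rho+\Big[\frac y\rho\Big(\frac2{\kappa y}\Big)^j+\kappa^{-j-1}\Big]\log m .
\end{aligned}
$$
The expected contribution of $h^0$ to its exposure is at most
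$$
\sum_{3m/(4H)\le I<m}2/I=O(\log\log m). \tag{11}
$$

In case (a) the bracket is at most $73/81$, and we take $\varepsilon=1/20$. In case (b) it tends to zero, and $\varepsilon$ is arbitrary. In both cases the exposure of $v$ whp stays below $(1-\varepsilon)\log m<E_v$. So $v$ is never cut, and $L>\ell/(\kappa(1+\varepsilon))$. This proves (a). Letting $\kappa\downarrow1$ and $\varepsilon,\delta\downarrow0$ proves (b). ∎

**Proof of Theorem 3.** The condition $\lambda_{k+1}\to0$ gives $t=O(m^{k/(k+1)})$, so Lemma 7 applies after $T_\eta$. Let $b_s\le4^k$ be the value of $\lambda_kg_k$ at time $s$. On $\{T_\eta\le\tau\}$ put
$$
B_\eta:=\frac1m\int_{T_\eta}^\tau b_s\,ds,\qquad\theta_*:=\alpha_k^{-k}.
$$
Thus $\Phi(0,\theta_*)=1$. We determine $B_\eta$ by counting cuts, which avoids computing $b_s$.

For a light node $w$, integrate over the part of $[T_\eta,\tau)$ during which it is a cell, and set
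$$
\Delta_w:=\frac1m\int b_s\,ds,\qquad d_w:=\frac1m\int\lambda_k\big(g_k-g_k(w)\big)\,ds .
$$
Set both to zero for heavy nodes. Exposure never exceeds $E_w$, so (6) gives
$$
\Delta_w\le E_wx_w^{-k}+d_w,\qquad\sum_wd_w\le4^kt\tau/m. \tag{12}
$$

*Step 1: for every rule and every $\theta>\theta_*$, there is $\eta>0$ with $\mathbb P(T_\eta\le\tau,\ B_\eta>\theta)\to0$.*

Let $U$ be the union of the heavy cells at time $T_\eta$. Consider an uncut node $v\not\subset U$ with $x_v>a$. Throughout $[T_\eta,\tau)$ it lies in a light cell, so (12) yields
$$
B_\eta\le S_v+\sum_{w\preceq v}d_w .
$$
A light node has at most $H/a$ descendants of load greater than $a$ in each generation. By Lemma 6, whp there are $O(\log m)$ such generations. Hence
$$
\sum_{v:\,x_v>a}\ \sum_{w\preceq v}d_w=O_P(tH\log m)=o_P(m).
$$
For fixed $a,\delta>0$ and $\eta\in[0,1/4]$, it follows that
$$
\#\{v\not\subset U\text{ uncut}:x_v>a,\ S_v\le B_\eta-\delta\}=o_P(m). \tag{13}
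$$

Choose $a,\delta>0$ with $\Phi(a,\theta-\delta)>1$, and then $\eta\in(0,1/4]$ with $\Phi(a,\theta-\delta)-2\eta/a>1$. If $B_\eta>\theta$, then (13) and Lemma 5(a),(c) show that the number of cuts is at least
$$
\big(\Phi(a,\theta-\delta)-2\eta/a-o_P(1)\big)m .
$$
Whp this exceeds $m$, which is impossible.

*Step 2: the lower bound for every rule.*

Fix $\delta\in(0,1)$ and take $\eta$ from Step 1 with $\theta=(1+\delta)\theta_*$. Note that $\ell_k\to\infty$ and $\ell_k=O(\log m)$. Apply Proposition 9 with $x=(1-\delta)\ell_k$ and $\varepsilon<\delta^2$. Unless $L>H$, it provides a node $v$. By Lemma 7 and (11), the exposure of $v$ is at most
$$
O_P(\log\log m)+O_P(x^{k-1})+B_\eta x^k+\frac\tau m\lambda_{k+1}x^{k+1}\le\big(1-\delta^2+o_P(1)\big)\log m .
$$
So whp $v$ is uncut and $L>(1-\delta)\ell_k/(1+\varepsilon)$.

*Step 3: for the plurality rule, $B_0\to\theta_*$ in probability.*

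From now on we use the plurality rule and define $\Delta_w$ with $\eta=0$. Since $B_0\le B_\eta$, Step 1 gives $B_0\le\theta_*+o_P(1)$.

Fix $K\ge a>0$ and consider a cell with $x_w\le K$.

- Before $T_{1/4}$, comparison with the heavy cells in Lemma 8(a) gives $h_s(w)\le4p_w$.
- Between $T_{1/4}$ and $T_0$, Lemma 7 gives $mh_s(w)=O(1)$.
- After $T_0$, Lemmas 7 and 8(c) give
$$
mh_s(w)\le\sum_{1\le j<k}4^j\pi_jK^j+b_sx_w^k+\lambda_{k+1}K^{k+1}=b_sx_w^k+o(1).
$$

As $T_0=o_P(m)$, there is one random variable $\zeta=o_P(1)$ such that all cut nodes with $x_w\le K$ satisfy $E_w\le x_w^k\Delta_w+\zeta$. Summing along the lineage of a cut node $v$ with $x_v>a$ gives
$$
S_v\le B_0+\zeta\sum_{w\preceq v}x_w^{-k}+\sum_{w\preceq v:\,x_w>K}E_wx_w^{-k}.
$$
Apply (5) to both sums, and let $m\to\infty$ and then $K\to\infty$. For fixed $a,\delta>0$ we obtain
$$
\#\{v\text{ cut}:x_v>a,\ S_v>B_0+\delta\}=o_P(m). \tag{14}
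$$

Since $\sigma(a)\le a$ at every step, at most $(a+o_P(1))m$ cut nodes have load at most $a$. There are $m-1$ cuts, so (14) and Lemma 5(c) imply
$$
1-a\le\Phi(a,B_0+\delta)+o_P(1)\le\alpha_k(B_0+\delta)^{1/k}+o_P(1).
$$
Letting $a,\delta\downarrow0$ completes the step.

*Step 4: the upper bound.*

For every fixed $K$, a union bound gives, at each time $s$,
$$
\mathbb P_s(W>k)\le1-\sigma_s(K)+\lambda_{k+1}K^{k+1}.
$$
By Proposition 10(a), with $K$ arbitrarily large, $\int_0^\tau\mathbb P_s(W>k)\,ds=o_P(m)$.

Let $x=(1+\delta)\ell_k$. After $T_0$, Lemma 8(d) shows that every cell of load greater than $x$ satisfies
$$
mh_s(v)\ge(1-4/\log m)\big(b_sx^k+\lambda_{k+1}\mathbb P_s(W\le k)\,x^{k+1}\big).
$$
The right side, divided by $m$ and integrated over $[T_0,\tau)$, equals
$$
(1+o_P(1))\big(\theta_*x^k+\lambda_{k+1}x^{k+1}\big)\ge(1+\delta-o_P(1))\log m .
$$
Proposition 10(c) gives $L\le(1+\delta)\ell_k$ whp.

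*Step 5: the distribution of the loads.*

Use (13) with $\eta=0$, for which $U$ is empty, together with (14), Step 3 and Lemma 5(c). Among nodes of load greater than $a$, the set of cut nodes and the set $\{S_v\le\theta_*\}$ differ in $o_P(m)$ elements.

A node is a final cell exactly when its parent is cut and it is not. The fraction of final cells with load greater than $a$ therefore tends to
$$
\int_a^\infty\frac2{x^2}\big[\mathbb P(G_{2/k}\le\theta_*x^k)-\mathbb P(G_{1+2/k}\le\theta_*x^k)\big]\,dx .
$$
Now $\mathbb P(G_r\le u)-\mathbb P(G_{r+1}\le u)=u^re^{-u}/\Gamma(r+1)$, and $\alpha_k=2\Gamma(1+1/k)/\Gamma(1+2/k)$. So the integrand is the probability density (3). ∎

**Proof of Corollary 4.** (a) For finite $b$, apply Theorem 3 with $k=1$. Since $\lambda_2\log m\to b/2$, the ratio $\ell_1/\log m$ tends to the positive root of $u+bu^2/2=1$. For $b=\infty$, the term $j=2$ in (1) gives $\ell=o(\log m)$, and Theorem 2(a) applies.

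(b) Here $\lambda_k\to\infty$ and $\lambda_{k+1}$ decays polynomially. Hence $\ell_k\sim\alpha_k(\log m)^{1/k}$.

(c) By Theorem 2 it suffices to show that $\ell\to2e^\beta$. If $\beta<b<\infty$, take $j=\lceil(\log\log m)/b\rceil$. Then
$$
\lambda_j\ge m\big(t/(jm)\big)^j\ge m^{1-\beta/b-o(1)}\ge1,
$$
so $\limsup\ell\le2e^b$.

If $0<b<\beta$, the terms of (1) with $j\le(\log\log m)/b$ are at least $2e^b$. The others are at least
$$
\lambda_j^{-1/j}\ge\frac mt\,m^{-1/j}\ge\exp\Big(\frac{(\beta_m-b)\log m}{\log\log m}\Big)\to\infty .
$$
Thus $\liminf\ell\ge2e^b$. The final assertion follows by passing to subsequences. ∎

## 6. Conclusion

The vote in the adaptive random partition improves the largest load in stages. It has no first-order effect below $\sqrt{m/\log m}$ votes, lowers the load from order $(\log m)^{1/(k-1)}$ to order $(\log m)^{1/k}$ near $m^{1-1/k}$ votes, and makes it bounded only at $m^{1-O(1/\log\log m)}$ votes. These limits apply to every symmetric rule that uses only the current counts, and plurality attains them. The exact constants in the windows $t\asymp m^{1-1/k}$ remain open, as do oblique cuts and design densities that vanish.
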